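\documentclass{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fix}{\operatorname{Fix}}
\setlist[enumerate,1]{label={(\roman*)}}

\title{Generators of countable families of mappings and the Tikhonov-Mann
iteration with vanishing step sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study families of nonexpansive mappings of a complete CAT(0) space which
satisfy the inequality used by Cheval to obtain rates of metastability for
the Tikhonov-Mann iteration. We show that, when the step sizes tend to zero,
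this inequality alone forces the family to have a generator: a unique jointly
firmly nonexpansive family to which it is tangent. In Hilbert spaces, this
amounts to a maximally monotone operator. As consequences, we obtain a
Chernoff product formula with no consistency or range condition, and the
convergence of the iteration to a resolvent of the generator, with an
explicit rate of metastability. The rate iterates the counterfunction
exponentially many times, and we prove that this is unavoidable, even in
Euclidean spaces.
\end{abstract}

\section{Introduction}

A common fixed point of countably many nonexpansive mappings $T_n$ of a
Hilbert space can be approximated in norm by a method of Bo\c{t} and Meier
\cite{BotMei21}, which combines a Krasnoselskii-Mann step with a Tikhonov
term. Cheval \cite{Che23} extended it to $W$-hyperbolic spaces \cite{Koh05},
a class of metric spaces with convex combinations that contains the CAT(0)
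spaces and the convex subsets of normed spaces. Given $x_0,u\in X$ and
$(\lambda_n),(\beta_n)\subset[0,1]$, this \emph{Tikhonov-Mann iteration} reads
\begin{equation}\label{eq:tm}
  x_{n+1}=(1-\lambda_n)u_n+\lambda_nT_nu_n,\qquad
  u_n=(1-\beta_n)u+\beta_nx_n .
\end{equation}

In \cite{Che24}, rates of metastability for \eqref{eq:tm} are computed in
CAT(0) spaces, for families which satisfy
\begin{equation}\tag{R}\label{eq:R}
  d(T_nx,T_mx)\le\frac{|\gamma_m-\gamma_n|}{\gamma_n}\,d(x,T_nx)
  \qquad(x\in X,\ m,n\in\N)
\end{equation}
with respect to a sequence of \emph{step sizes} $\gamma_n>0$. This is
Condition (C1) of Leu\c{s}tean, Nicolae and Sipo\c{s} \cite{LeuNicSip18}. In
\cite{Che24} the step sizes are bounded away from zero, and \eqref{eq:R}
serves to transfer estimates from one mapping to another. An extra constant
factor in \eqref{eq:R} would only change the rates.

The standard examples of \eqref{eq:R} are resolvents of order $\gamma_n$
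\cite{LeuNicSip18} and forward-backward mappings \cite[Lemma~3.2]{BotMei21}.
In both cases one starts from an operator, and $T_n$ is a step of length
$\gamma_n$ along it. No operator appears in \eqref{eq:R}, however. We
therefore ask: \emph{if $\gamma_n\to0$, does \eqref{eq:R} by itself determine
an operator which the family discretizes, and does \eqref{eq:tm} detect it?}

The main results of this paper answer both questions affirmatively, for
families with a common fixed point in complete CAT(0) spaces.
\begin{enumerate}
\item The resolvents of the mappings $T_n$, suitably normalized, converge to
a jointly firmly nonexpansive family $(J_t)_{t>0}$. It is tangent to $(T_n)$,
and a product formula holds (Theorem~\ref{thm:gen}). In a Hilbert space,
$(x-T_nx)/\gamma_n$ converges to the minimal section of a maximally monotone
operator (Proposition~\ref{prop:hilbert}).
\item The number of fluctuations of these resolvents has an explicit bound,
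which does not depend on the space, the family or the step sizes, as long as
these are nonincreasing (Theorem~\ref{thm:fluct}).
\item If $\lambda_n\gamma_n/(1-\beta_n)\to t\in(0,\infty)$ and
$(\gamma_n)$ varies slowly, then $x_n\to J_tu$. We give a rate of
metastability in the sense of Tao \cite{Tao08}, as is customary in proof
mining \cite{Koh08} (Theorem~\ref{thm:tm}).
\item At precision $1/(k+1)$, our bounds involve a quantity of the form
$\exp(k^{O(1)})$. It cannot be lowered below $\exp(ck^{1/3})$, for some $c>0$
(Theorem~\ref{thm:lower}). We do not determine the best exponent.
\end{enumerate}
Convergence fails in general $W$-hyperbolic spaces. It also fails on the real
line as soon as the right side of \eqref{eq:R} is multiplied by any constant
greater than $1$ (Example~\ref{ex:sharp}).

The nonlinear product formulas of Brezis and Pazy \cite{BrePaz72} start from a
given accretive operator, and assume either that the resolvents converge to
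its resolvents, or a consistency condition together with a range condition.
Their counterparts in CAT(0) spaces, due to Stojkovic \cite{Sto12} and
Ba\v{c}\'ak \cite{Bac14}, start from a convex function. Chaipunya, Kohsaka and
Kumam \cite{ChaKohKum21} generate semigroups from monotone vector fields which
satisfy a surjectivity condition. Here the generator is part of the
conclusion. The rates for Tikhonov-Mann and related iterations in
\cite{CheKohLeu23,Che24,DinPin23,DumLeu26} concern convergence to a fixed
point, whereas $J_tu$ is in general not one. For the path of a jointly firmly
nonexpansive family, Sipo\c{s} \cite[Theorem~5.2]{Sip22} showed that
quadratically many iterations of the counterfunction suffice. Thus (iv) shows
that families satisfying only \eqref{eq:R} can be much less regular.

\section{Preliminaries}

We refer to \cite{BriHae99} for CAT(0) spaces. In such a space,
$(1-\theta)x+\theta y$ denotes the point of the geodesic $[x,y]$ at distance
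$\theta d(x,y)$ from $x$. The metric is jointly convex, and
\begin{gather}
 d^2(z,(1-\theta)x+\theta y)\le(1-\theta)d^2(z,x)+\theta d^2(z,y)
   -\theta(1-\theta)d^2(x,y),\label{eq:cn}\\
 d^2(x,w)+d^2(y,v)-d^2(x,v)-d^2(y,w)\le2d(x,y)d(v,w).\label{eq:cs}
\end{gather}
The second inequality is the Cauchy-Schwarz inequality for the
quasilinearization of Berg and Nikolaev \cite{BerNik08}. If $X$ is complete
and $\Phi$ is an average of finitely many functions $d^2(\cdot,y_i)$, then
$\Phi$ is convex and has a unique minimizer $z$, the \emph{barycenter}, which
satisfies \cite{Stu03}
\begin{equation}\label{eq:var}
  \Phi(w)\ge\Phi(z)+d^2(w,z)\qquad(w\in X).
\end{equation}

\begin{definition}
A \emph{resolvent family} is a family $(J_t)_{t>0}$ of nonexpansive
self-mappings of $X$ such that
\begin{equation}\label{eq:resid}
  J_h\Big(\frac ht\,x+\Big(1-\frac ht\Big)J_tx\Big)=J_tx
  \qquad(x\in X,\ 0<h\le t).
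\end{equation}
Its \emph{domain} is the set of all $x$ with $\sup_t d(x,J_tx)/t<\infty$.
\end{definition}

By \cite[Theorem~3.3]{Sip22}, these are exactly the jointly firmly
nonexpansive families. For $h\le t$, \eqref{eq:resid} gives
$d(J_hx,J_tx)\le(1-h/t)d(x,J_tx)$ and $d(J_tx,J_hJ_tx)\le(h/t)d(x,J_tx)$.
Hence $d(x,J_tx)/t$ is nonincreasing in $t$, and every $J_tx$ belongs to the
domain.

Let now $X$ be complete, $T_n:X\to X$ be nonexpansive and $\gamma_n>0$. Put
\[
  s_n(x)=\frac{d(x,T_nx)}{\gamma_n},\qquad s(x)=\sup_n s_n(x),\qquad
  D=\{x\in X\mid s(x)<\infty\}.
\]
The function $s$ is lower semicontinuous. For $0<h\le\gamma_n$ and $t>0$,
define the explicit step $E_{n,h}$ and the resolvent $R_{n,t}$ by
\[
  E_{n,h}x=\Big(1-\frac h{\gamma_n}\Big)x+\frac h{\gamma_n}T_nx,\qquad
  R_{n,t}x=\frac{\gamma_n}{t+\gamma_n}x+\frac t{t+\gamma_n}T_nR_{n,t}x .
\]
The second equation has a unique solution by the contraction principle. Both
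mappings are nonexpansive and fix $\Fix(T_n)$ pointwise. For each $n$,
$(R_{n,t})_{t>0}$ is a resolvent family (see
\cite[Proposition~3.19]{LeuNicSip18}). The triangle inequality and the
nonexpansiveness of $T_n$ give
\begin{equation}\label{eq:basic}
  s_n(E_{n,h}x)\le s_n(x)=\frac{d(x,E_{n,h}x)}h,\qquad
  s_n(R_{n,t}x)=\frac{d(x,R_{n,t}x)}t\le s_n(x).
\end{equation}

We turn to the quantitative notions. Intervals of indices are understood to
consist of integers. A sequence $(a_n)$ has \emph{$N$ $\varepsilon$-fluctuations}
(see \cite{KohSaf14}) if there are $i_1<j_1\le i_2<j_2\le\dots\le i_N<j_N$
with $d(a_{i_r},a_{j_r})>\varepsilon$ for all $r$. A \emph{rate of
metastability} for $(a_n)$ is a function $\mu$ such that
\[
 \forall k\in\N\,\forall f\in\N^\N\,\exists n\le\mu(k,f)\,
 \forall i,j\in[n,f(n)]\ \Big(d(a_i,a_j)\le\frac1{k+1}\Big).
\]
A real sequence $(b_n)$ tends to $0$ with rate $\varphi$ if
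$|b_n|\le1/(k+1)$ for $n\ge\varphi(k)$. A series $\sum b_n$ diverges with rate
$\sigma$ if $\sum_{i\le\sigma(n)}b_i\ge n$ for all $n$.

Our results on \eqref{eq:tm} use the following conditions, in which $t>0$,
$\lambda_n\in(0,1]$ and $\beta_n\in[0,1)$.
\begin{center}
\begin{tabular}{ll}
$(H1_q)$ & $\sum_n(1-\beta_n)$ diverges with nondecreasing rate $\sigma$;\\[2mm]
$(H2_q)$ & $\gamma_n/t\to0$ with rate $\varphi$;\\[2mm]
$(H3_q)$ & $\ln\dfrac{\lambda_n\gamma_n}{t(1-\beta_n)}\to0$ with rate $\psi$;\\[4mm]
$(H4_q)$ & $C\in\N^*$ satisfies $|\ln(\gamma_{n+1}/\gamma_n)|\le C(1-\beta_n)$ for all $n$.
\end{tabular}
\end{center}
They hold, for instance, if $\gamma_n=(n+1)^{-a}$ with $0<a\le1$,
$(\lambda_n)$ is any sequence in $(0,1]$ bounded away from zero, and
$\beta_n=t/(t+\lambda_n\gamma_n)$. Nothing is assumed about the variation of
$(\lambda_n)$.

\section{Main results}

Unless stated otherwise, $X$ is a complete CAT(0) space and $(T_n)$ is a
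family of nonexpansive self-mappings of $X$ which satisfies \eqref{eq:R} and
has a common fixed point $p$. We fix $x_0,u\in X$ and $K\in\N^*$ with
$d(x_0,p),d(u,p)\le K$. The closed ball $B_p(K)$ is invariant under $T_n$,
$E_{n,h}$ and $R_{n,t}$, and so it contains all $x_n$ and $u_n$.

The first lemma is where the constant $1$ in \eqref{eq:R} matters. It shows
that a change in the direction of the step is paid for by an increase of the
speed $s_n$.

\begin{lemma}\label{lem:order}
Let $0<h\le\gamma_n\le\gamma_m$, $t>0$ and $x\in X$. Then
\begin{enumerate}
\item $s_m(x)\le s_n(x)$;
\item $d^2(E_{n,h}x,E_{m,h}x)\le h^2\big(s_n(x)^2-s_m(x)^2\big)$;
\item $d^2(y,R_{m,t}x)\le t^2\big(s_n(y)^2-s_m(y)^2\big)$, where $y=R_{n,t}x$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:R},
\begin{equation}\label{eq:Rhalf}
  d(T_nx,T_mx)\le(1-\gamma_n/\gamma_m)\,d(x,T_mx).
\end{equation}
The triangle inequality gives (i). Put $\theta=h/\gamma_m$ and $v=E_{n,h}x$.
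By convexity and \eqref{eq:Rhalf}, $d(v,T_mx)\le(1-\theta)d(x,T_mx)$. Hence
\eqref{eq:cn} yields
\begin{align*}
 d^2(v,E_{m,h}x)&\le(1-\theta)h^2s_n(x)^2
   +\big(\theta(1-\theta)^2-\theta(1-\theta)\big)d^2(x,T_mx)\\
 &=(1-\theta)h^2\big(s_n(x)^2-s_m(x)^2\big),
\end{align*}
which proves (ii).

For (iii), let $y'=R_{m,t}x$ and $a=\gamma_n/(t+\gamma_n)$. The points $x$,
$y'$, $E_{m,\gamma_n}y'$ lie in this order on $[x,T_my']$, at consecutive
distances $ts_m(y')$ and $\gamma_ns_m(y')$. So
$y'=ax+(1-a)E_{m,\gamma_n}y'$, while $y=ax+(1-a)E_{n,\gamma_n}y$. Therefore
\[
  d(y,y')\le(1-a)\big(d(E_{n,\gamma_n}y,E_{m,\gamma_n}y)+d(y,y')\big).
\]
Now use (ii) and $(1-a)\gamma_n/a=t$.
\end{proof}

Since (i) follows from \eqref{eq:Rhalf} alone, \eqref{eq:R} is equivalent to
the validity of \eqref{eq:Rhalf} whenever $\gamma_n\le\gamma_m$.

Lemma~\ref{lem:order} compares two mappings at a single point. To compare
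whole orbits, we follow the orbit with the largest index, and pass to a
smaller index whenever this lowers the speed by a definite amount.

\begin{lemma}\label{lem:descent}
Suppose that $(\gamma_n)$ is nonincreasing. Let $L,\eta>0$, $M\in\N^*$,
$P\in\N$, $n_0\le n_1\le\dots\le n_{M^P}=l$ and $0<h\le\gamma_l$. Let $x\in X$
satisfy $s_l(x)\le L$ and $s_l(x)^2\le(P+1)\eta^2$. Then, for every
$\nu\in\N$, there are $a\in[1,M^P]$ and $w\in X$ such that
\[
  d(E_{i,h}^\nu x,w)\le\nu h\Big(\eta+\frac{PL}M\Big)
  \qquad\text{for all }i\in[n_{a-1},n_a].
\]
\end{lemma}
\begin{proof}
We use induction on $P$. If $P=0$, take $w=x$, since
$d(E_{i,h}^\nu x,x)\le\nu hs_i(x)\le\nu h\eta$.

Let $P\ge1$ and $w_r=E_{l,h}^rx$, so that $s_l(w_r)\le s_l(x)$. For
$b\in[0,M]$, put $c_b=n_{bM^{P-1}}$. Let $r_b$ be the least $r<\nu$ with
$s_{c_b}(w_r)^2\le P\eta^2$, or $r_b=\nu$ if there is none. By
Lemma~\ref{lem:order}(i), $r_0\le\dots\le r_M\le\nu$. Choose $b\ge1$ with
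$r_b-r_{b-1}\le\nu/M$, and let $i\in[c_{b-1},c_b]$.

If $r<r_{b-1}$, then $s_i(w_r)^2>P\eta^2$, so
$d(E_{i,h}w_r,w_{r+1})\le h\eta$ by Lemma~\ref{lem:order}(ii). For every other
$r$, the same distance is at most $hL$. As $E_{i,h}$ is nonexpansive, these
errors add up to
\[
  d(E_{i,h}^{r_b}x,w_{r_b})\le r_bh\eta+\nu hL/M .
\]
If $r_b=\nu$, we are done. Otherwise $s_{c_b}(w_{r_b})^2\le P\eta^2$ and
$s_{c_b}(w_{r_b})\le L$. Apply the induction hypothesis to the point
$w_{r_b}$, the number $\nu-r_b$ and the indices
$n_{(b-1)M^{P-1}},\dots,n_{bM^{P-1}}$, and add the two estimates.
\end{proof}

The next inequality relates explicit steps to resolvents. It does not use
\eqref{eq:R}.

\begin{lemma}\label{lem:evi}
Let $y=R_{n,t}u$ and $0<h\le\gamma_n$. For all $v\in X$,
\[
 d^2(E_{n,h}v,y)\le d^2(v,y)
 +\frac ht\big(d^2(u,v)-d^2(v,y)-d^2(u,y)\big)+h^2s_n(v)^2 .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:cn}, the left side is at most
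$d^2(v,y)+(h/\gamma_n)Z+h^2s_n(v)^2$, where
$Z=d^2(T_nv,y)-d^2(v,y)-d^2(v,T_nv)$. By \eqref{eq:cs} for the pairs $(v,y)$
and $(T_nv,T_ny)$, and by nonexpansiveness,
\[
  Z\le d^2(v,y)+d^2(y,T_ny)-d^2(v,T_ny).
\]
Write $y=au+(1-a)T_ny$, so that $a/(1-a)=\gamma_n/t$. Then \eqref{eq:cn} gives
\[
  d^2(v,y)-d^2(v,T_ny)\le\frac{\gamma_n}t\big(d^2(v,u)-d^2(v,y)\big)
   -a\,d^2(u,T_ny).
\]
Finally,
$d^2(y,T_ny)-a\,d^2(u,T_ny)=-a(1-a)d^2(u,T_ny)=-(\gamma_n/t)d^2(u,y)$.
\end{proof}

We can now prove the main estimate. Step~1 of its proof is a standard energy
increment argument, applied to barycenters.

\begin{theorem}\label{thm:fluct}
Suppose that $(\gamma_n)$ is nonincreasing. For all $t>0$ and $k\in\N$, the
sequence $y_n=R_{n,t}u$ has fewer than $\Omega(k)$
$\frac1{k+1}$-fluctuations, where
\[
  \Omega(k)=q^{q^{16}},\qquad q=144K^2(k+1)^2 .
\]
\end{theorem}
\begin{proof}
Replace $X$ by $B_p(K)$, divide the metric by $2K$, and divide all $\gamma_n$
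by $t$. We may then assume that $t=1$ and that $X$ has diameter at most $1$.
In particular, every function $d^2(\cdot,y)$ is $2$-Lipschitz, and
$s_n(y_n)\le1$ by \eqref{eq:basic}. With $\delta=1/q$, the size of the
fluctuations becomes $\varepsilon=1/(2K(k+1))$, and $\varepsilon^2/4=9\delta$.
Put
\[
  L=2q^3,\qquad P=4q^8,\qquad M=8q^{12},\qquad Q=M^P,\qquad N=(2Q+2)^{8q^6}.
\]
Then $2Q+2\le q^{52q^8}$, so $N\le q^{416q^{14}}\le\Omega(k)$. Suppose that
there are $N$ $\varepsilon$-fluctuations $(i_r,j_r)$.

\emph{Step 1: many blocks have close barycenters.}
For an interval $I\subseteq[1,N]$, let
\[
  \Phi_I=\frac1{2|I|}\sum_{r\in I}\big(d^2(\cdot,y_{i_r})+d^2(\cdot,y_{j_r})\big).
\]
Denote its minimizer by $z_I$ and its minimum by $V_I$. By the triangle
inequality,
\begin{equation}\label{eq:Vlarge}
  9\delta<V_I\le1 .
\end{equation}
Divide $[1,N]$ repeatedly into $2Q+2$ equal subintervals, called children.
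Starting from $[1,N]$, move from $I$ to a child $I'$ as long as there is one
with $V_{I'}<V_I-\delta^6/8$. There are fewer than $8q^6$ moves, so we stop at
an interval $I$ which has children, all with $V_{I'}\ge V_I-\delta^6/8$.

As $\Phi_I$ is the average of the $\Phi_{I'}$, \eqref{eq:var} shows that the
average of $d^2(z_I,z_{I'})$ is at most $\delta^6/8$. Hence at least half of
the children satisfy $d(z_I,z_{I'})\le\delta^3/2$. We obtain children
$I_1<\dots<I_{Q+1}$ whose barycenters have mutual distances at most
$\delta^3$.

For $a\in[0,Q]$, let $n_a=i_{\min I_{a+1}}$, and put $l=n_Q$. The indices
occurring in $\Phi_{I_a}$ lie in $[n_{a-1},n_a]$ for $a\le Q$. Those occurring
in $\Phi^*:=\Phi_{I_{Q+1}}$ are at least $l$. Write $z^*=z_{I_{Q+1}}$.

\emph{Step 2: a starting point of bounded speed.}
If $i\le l\le j$, then $d(y_j,T_iy_j)\le\gamma_is_j(y_j)\le\gamma_i$. Thus
$\Phi^*(T_iv)\le\Phi^*(v)+2\gamma_i$ for all $v$ and all $i\le l$. By the
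convexity of $\Phi^*$,
\begin{equation}\label{eq:drift}
  \Phi^*(E_{i,h}v)\le\Phi^*(v)+2h,\qquad
  \Phi^*(R_{i,\rho}v)\le\Phi^*(v)+2\rho\qquad(i\le l).
\end{equation}
Take $\rho=\delta^6/2$ and $x=R_{l,\rho}z^*$. Then
$\Phi^*(x)\le\Phi^*(z^*)+\delta^6$. So $d(x,z^*)\le\delta^3$ by
\eqref{eq:var}, and $s_l(x)\le\delta^3/\rho=L$ by \eqref{eq:basic}.

\emph{Step 3: a common orbit for one block.}
Put $\tau=\delta^2$, and choose $\nu$ so large that $h=\tau/\nu$ satisfies
$h\le\gamma_l$ and $hL^2\le2\delta$. Since $L^2=P\delta^2$ and $PL/M=\delta$,
Lemma~\ref{lem:descent} with $\eta=\delta$ gives $a\in[1,Q]$ and $w\in X$
such that
\[
  d(E_{i,h}^\nu x,w)\le2\delta\tau\qquad(i\in[n_{a-1},n_a]).
\]
Write $\Phi,z,V$ for $\Phi_{I_a},z_{I_a},V_{I_a}$, and fix
$i\in[n_{a-1},n_a]$. Each point $v=E_{i,h}^rx$ with $r\le\nu$ has
$s_i(v)\le L$. By \eqref{eq:drift} and \eqref{eq:var}, it also satisfies
\[
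  d(v,z)\le\sqrt{\delta^6+2\tau}+\delta^3\le2\delta .
\]
Summing Lemma~\ref{lem:evi} along this orbit, we get
\[
 d^2(E_{i,h}^\nu x,y_i)\le d^2(x,y_i)
 +\tau\big(d^2(u,z)-d^2(z,y_i)-d^2(u,y_i)+8\delta+2\delta\big).
\]
We have $d(x,z)\le2\delta^3=2\delta\tau$. So replacing $E_{i,h}^\nu x$ by $w$,
and $x$ by $z$, costs at most $4\delta\tau$ each. Averaging over the indices
occurring in $\Phi$ then gives
\[
  V\le\Phi(w)\le V+\tau\big(d^2(u,z)-V-\Phi(u)+18\delta\big).
\]
By \eqref{eq:var}, $\Phi(u)\ge V+d^2(u,z)$. Hence $V\le9\delta$,
contradicting \eqref{eq:Vlarge}.
\end{proof}

This yields the generator. The uniqueness statement below is a metric version
of the fact that a maximally monotone operator is determined by its minimal
section \cite{Bre73}. Part (iii) is proved with the recursion of Crandall and
Liggett \cite{CraLig71}, estimated as by Kobayashi \cite{Kob75}.

\begin{theorem}\label{thm:gen}
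Suppose that $\gamma_n\to0$. Then $J_tx=\lim_nR_{n,t}x$ exists for all $t>0$
and $x\in X$, and the following hold.
\begin{enumerate}
\item $(J_t)$ is a resolvent family with domain $D$. Moreover,
$\lim_{t\to0}d(x,J_tx)/t=s(x)$ for all $x$, and
$\Fix(J_t)=\bigcap_n\Fix(T_n)$ for all $t$.
\item $(J_t)$ is the unique resolvent family with domain $D$ such that
\[
  d(T_nx,J_{\gamma_n}x)=o(\gamma_n)\qquad\text{for all }x\in D.
\]
\item For all $x\in\overline D$ and $\tau>0$, the following limits exist and
are equal:
\[
  \lim_{n\to\infty}T_n^{\lfloor\tau/\gamma_n\rfloor}x
  =\lim_{i\to\infty}J_{\tau/i}^{\,i}x .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
After a permutation of the indices, which affects none of the claims,
$(\gamma_n)$ is nonincreasing. Then $s_n$ increases to $s$, and
$(R_{n,t}x)_n$ is Cauchy by Theorem~\ref{thm:fluct}.

(i) Nonexpansiveness and \eqref{eq:resid} pass to the limit. For $n\ge m$,
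\eqref{eq:basic} gives $s_m(R_{n,t}x)\le d(x,R_{n,t}x)/t\le s(x)$. Therefore
\begin{equation}\label{eq:slope}
  s(J_tx)\le d(x,J_tx)/t\le s(x).
\end{equation}
This identifies the fixed points. If $d(x,J_tx)/t$ stays bounded as $t\to0$,
then $J_tx\to x$, and its limit is at least $s(x)$ by lower semicontinuity.
The remaining claims follow.

(ii) Fix $x\in D$ and $m\in\N$. Letting $n\to\infty$ in
Lemma~\ref{lem:order}(iii), we get
\[
  d(J_hx,R_{m,h}x)\le h\sqrt{s(x)^2-s_m(J_hx)^2}.
\]
As $h\to0$, we have $s_m(J_hx)\to s_m(x)$, and
\[
 d(R_{m,h}x,E_{m,h}x)\le\frac h{h+\gamma_m}d(R_{m,h}x,x)
 +\Big(\frac h{\gamma_m}-\frac h{h+\gamma_m}\Big)d(x,T_mx)=O(h^2).
\]
Take $h=\gamma_n$ and apply Lemma~\ref{lem:order}(ii) to
$T_nx=E_{n,\gamma_n}x$. This gives
\[
  \limsup_n\frac{d(T_nx,J_{\gamma_n}x)}{\gamma_n}\le2\sqrt{s(x)^2-s_m(x)^2},
\]
and the right side tends to $0$ as $m\to\infty$.

Let $(J'_t)$ be another resolvent family with these properties. Fix $v\in X$
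and $t>0$, and put $y=J_tv$ and $y'=J'_tv$. Both points lie in $D$. Let
$\Phi=\frac12(d^2(\cdot,y)+d^2(\cdot,y'))$, with minimizer $z$. For $h\le t$,
\eqref{eq:resid} and \eqref{eq:cn} give
\[
 d^2(J_hw,y)\le d^2(w,y)+\frac ht\Big(d^2(v,w)-d^2(w,y)
   -\Big(1-\frac ht\Big)d^2(v,y)\Big),
\]
and likewise for $J'_h$ and $y'$. If $w\in D$, then
$d(J_{\gamma_n}w,J'_{\gamma_n}w)=o(\gamma_n)$, and so
\begin{equation}\label{eq:uniq}
 \Phi(J_{\gamma_n}w)\le\Phi(w)
 +\frac{\gamma_n}t\big(d^2(v,w)-\Phi(w)-\Phi(v)\big)+o(\gamma_n).
\end{equation}

Let $\kappa>0$. By \eqref{eq:slope}, $d(J_rz,y)\le d(z,y)+rs(y)$, and likewise
for $y'$. Thus, for small $r$, the point $w_0=J_rz\in D$ satisfies
$\Phi(w_0)\le\Phi(z)+\kappa$. Put $L=s(w_0)+1$. Ekeland's principle
\cite{Eke74}, applied on the closed set $Y=\{s\le L\}$, gives $w\in Y$ with
\[
  \Phi(w)\le\Phi(w_0),\qquad
  \Phi(w')\ge\Phi(w)-\frac\kappa L\,d(w,w')\quad(w'\in Y).
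\]
By \eqref{eq:slope}, $J_hw\in Y$ and $d(w,J_hw)\le hL$, so
$\Phi(J_hw)\ge\Phi(w)-\kappa h$. Now \eqref{eq:uniq} shows that
$d^2(v,w)-\Phi(w)-\Phi(v)\ge-t\kappa$, while $d^2(w,z)\le\kappa$ by
\eqref{eq:var}. Letting $\kappa\to0$ and using \eqref{eq:var} again,
\[
  0\le d^2(v,z)-\Phi(z)-\Phi(v)\le-2\Phi(z).
\]
Hence $y=y'$.

(iii) By nonexpansiveness, it suffices to consider $x\in D$. Put
$b_{i,j}=d(R_{n,h}^ix,T_n^jx)$ and $a=\gamma_n/(h+\gamma_n)$. Then
\[
  b_{i,0}\le ihs(x),\qquad b_{0,j}\le j\gamma_ns(x),\qquad
  b_{i,j}\le ab_{i-1,j}+(1-a)b_{i,j-1}.
\]
Since $ah=(1-a)\gamma_n$, the function
$c_{i,j}=(ih-j\gamma_n)^2+ih^2+j\gamma_n^2$ satisfies
$c_{i,j}=ac_{i-1,j}+(1-a)c_{i,j-1}$. By induction and the convexity of the
square, $b_{i,j}^2\le s(x)^2c_{i,j}$. Taking $h=\tau/i$ and
$j=\lfloor\tau/\gamma_n\rfloor$, we obtain
\[
  \limsup_nd\big(T_n^{\lfloor\tau/\gamma_n\rfloor}x,J_{\tau/i}^{\,i}x\big)
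  \le\frac{\tau s(x)}{\sqrt i}.
\]
Both sequences are therefore Cauchy and have the same limit.
\end{proof}

We call $(J_t)$ the \emph{generator} of $(T_n)$. In a Hilbert space, it takes
a familiar form.

\begin{proposition}\label{prop:hilbert}
Let $X$ be a real Hilbert space and $\gamma_n\to0$. There is a maximally
monotone operator $A$ with $J_t=(I+tA)^{-1}$ for all $t>0$. If
$x\in\operatorname{dom}A$, then $(x-T_nx)/\gamma_n$ converges strongly to the
element of least norm of $Ax$. Otherwise,
$\|x-T_nx\|/\gamma_n\to\infty$.
\end{proposition}
\begin{proof}
The mapping $R_{n,t}$ is the resolvent of order $t$ of the monotone operator
$(I-T_n)/\gamma_n$. So its limit $J_t$ is firmly nonexpansive and everywhere
defined. By Minty's theorem, $\{(J_tx,(x-J_tx)/t)\mid x\in X\}$ is a maximally
monotone graph. These graphs are nested by \eqref{eq:resid}, hence all equal
to one graph $A$. As $t\to0$, the Yosida approximation $(x-J_tx)/t$ tends to
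the element of least norm of $Ax$ if $x\in\operatorname{dom}A$, and its norm
tends to infinity otherwise \cite[Proposition~2.6]{Bre73}. Now apply
Theorem~\ref{thm:gen}(i),(ii).
\end{proof}

We return to iteration \eqref{eq:tm}, and show that it follows the resolvents
wherever these are stable. Under $(H1_q)$--$(H4_q)$, define
\begin{gather*}
  G(k)=256K^2(k+1)^2,\qquad \chi(k)=\max\{\varphi(4CG(k)^2),\psi(G(k))\},\\
  \zeta(k,n)=\sigma\big(n+\lceil\ln G(k)\rceil\big)+1 .
\end{gather*}

\begin{lemma}\label{lem:track}
Assume $(H1_q)$--$(H4_q)$ and put $y_i=R_{i,t}u$. Let $n\ge\chi(k)$, and
suppose that $d(y_i,y_n)\le1/(CG(k)^2)$ for all $i\in[n,m]$. Then
\[
  d(x_i,y_n)\le\frac1{2(k+1)}\qquad\text{for all }i\in[\zeta(k,n),m].
\]
\end{lemma}
\begin{proof}
Write $\eta=1/G(k)\le1/256$ and $\alpha_i=1-\beta_i$. All points below lie in
$B_p(K)$, where squared distances are at most $4K^2$ and are $4K$-Lipschitz in
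each variable.

Fix $N\in[n,m]$ and $i\ge N$ with $|\ln(\gamma_i/\gamma_N)|\le\eta$. Put
\[
  v=T_Ny_N,\qquad a=\frac{\gamma_N}{t+\gamma_N}\le\frac{\eta^2}{4C},\qquad
  b=\lambda_ia .
\]
Then $y_N=au+(1-a)v$ and $d(y_N,v)\le2Ka$. By \eqref{eq:R},
$d(T_iy_N,v)\le2Ka|\gamma_i/\gamma_N-1|$. Using this and \eqref{eq:cn}, we get
\begin{align*}
 d^2(x_{i+1},v)&\le(1-\lambda_i)d^2(u_i,v)+\lambda_id^2(u_i,y_N)
    +8K^2b\,|\gamma_i/\gamma_N-1|,\\
 d^2(u_i,y_N)&\le a\beta_i^2d^2(u,x_i)+(1-a)d^2(u_i,v)-a(1-a)d^2(u,v),\\
 d^2(u_i,v)&\le\alpha_id^2(u,v)+\beta_id^2(x_i,v)-\alpha_i\beta_id^2(u,x_i).
\end{align*}
Substitute the second inequality into the first, and then use the third. The
coefficient of $d^2(u,x_i)$ is $\beta_i(b-\alpha_i)$, and that of $d^2(u,v)$
is at most $\alpha_i-b+ab$. Hence
\[
 d^2(x_{i+1},v)\le\beta_id^2(x_i,v)+4K^2\big(|b-\alpha_i|+ab\big)
   +8K^2b\,|\gamma_i/\gamma_N-1| .
\]
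Moreover,
\[
  \frac b{\alpha_i}=\frac{\lambda_i\gamma_i}{t\alpha_i}\cdot
  \frac{\gamma_N}{\gamma_i}\cdot\frac t{t+\gamma_N}\in[e^{-3\eta},e^{2\eta}].
\]
So $|b-\alpha_i|\le3\eta\alpha_i$ and $b\le1.01\alpha_i$. Also $a\le\eta$ and
$|\gamma_i/\gamma_N-1|\le1.01\eta$. We conclude that
\begin{equation}\label{eq:onestep}
  d^2(x_{i+1},v)\le\beta_id^2(x_i,v)+30K^2\eta\,\alpha_i .
\end{equation}

Put $e_i=d^2(x_i,y_n)$ and $\Pi_{N,i}=\prod_{j=N}^{i-1}\beta_j$. Let $N'$ be
least with $\sum_{j=N}^{N'-1}\alpha_j\ge\eta/C$. By $(H4_q)$,
\eqref{eq:onestep} applies to every $i\in[N,N'-1]$. Since
$d(v,y_n)\le\frac32K\eta^2/C$, iterating it gives
\begin{equation}\label{eq:window}
  e_i\le\Pi_{N,i}e_N+30K^2\eta(1-\Pi_{N,i})+12K^2\eta^2/C
  \qquad(i\in[N,N']).
\end{equation}
We have $1-\Pi_{N,N'}\ge1-e^{-\eta/C}\ge\eta/(2C)$. Thus
\[
  e_{N'}\le\Pi_{N,N'}e_N+54K^2\eta(1-\Pi_{N,N'}).
\]
Apply this along the consecutive windows $[N,N']$ starting from $N=n$, and use
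\eqref{eq:window} on the last one. We obtain
$e_i\le4K^2\Pi_{n,i}+55K^2\eta$ for all $i\in[n,m]$. If $i\ge\zeta(k,n)$, then
$\sum_{j=n}^{i-1}\alpha_j\ge\ln G(k)$, so $\Pi_{n,i}\le\eta$. Therefore
$e_i\le64K^2\eta=1/(4(k+1)^2)$.
\end{proof}

\begin{theorem}\label{thm:tm}
Let $X$ be a complete CAT(0) space and $(T_n)$ be a family of nonexpansive
self-mappings of $X$ which satisfies \eqref{eq:R} and has a common fixed point
$p$. Let $K\in\N^*$ bound $d(x_0,p)$ and $d(u,p)$, and assume
$(H1_q)$--$(H4_q)$. Then the sequence \eqref{eq:tm} converges to $J_tu$, where
$(J_t)$ is the generator of $(T_n)$.

If $(\gamma_n)$ is nonincreasing, then $(x_n)$ has the rate of metastability
\[
  \mu(k,f)=\zeta\big(k,g^{(N)}(\chi(k))\big),
\]
where $g(n)=\max\{n,f(\zeta(k,n))\}$ and $N=\Omega(CG(k)^2-1)$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:gen}, $y_n\to J_tu$. So, for each $k$ and all large $n$,
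the hypothesis of Lemma~\ref{lem:track} holds for every $m$. This proves the
convergence.

For the rate, put $m_r=g^{(r)}(\chi(k))$, which is nondecreasing in $r$. By
Theorem~\ref{thm:fluct}, there is $r<N$ such that
$d(y_i,y_{m_r})\le1/(CG(k)^2)$ for all $i\in[m_r,m_{r+1}]$. Let
$n=\zeta(k,m_r)$. Then $n\le\mu(k,f)$ and $f(n)\le m_{r+1}$. By
Lemma~\ref{lem:track}, every $x_i$ with $i\in[n,f(n)]$ is within
$1/(2(k+1))$ of $y_{m_r}$.
\end{proof}

The rate also holds if $X$ is not complete, since the mappings and
\eqref{eq:R} extend to the completion.

We now show that exponential growth is necessary in Theorems~\ref{thm:fluct}
and~\ref{thm:tm}. The construction routes a flow through a binary tree, and
pays for each change of route by a small increase of the speed.

\begin{theorem}\label{thm:lower}
Fix parameters satisfying $(H1_q)$--$(H4_q)$ with $t=1$ and $(\gamma_n)$
nonincreasing. Let $\ell\ge2$ be an integer and $k+1=10^5\ell^3$. There are a
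closed convex cone $X$ in a Euclidean space and a unit vector $u=x_0\in X$
with the following properties. Call a family admissible if it consists of
nonexpansive self-mappings of $X$ which fix $0$ and satisfy \eqref{eq:R}.
\begin{enumerate}
\item For some admissible family, $(R_{n,1}u)$ has $2^\ell-1$
$\frac1{k+1}$-fluctuations.
\item Let $\zeta:\N\to\N$ be any nondecreasing function and $n_0,N\in\N$. For
$f:\N\to\N$, put $g(n)=\max\{n,f(\zeta(n))\}$. Suppose that, for every
admissible family and every $f$, there is $n\le\zeta(g^{(N)}(n_0))$ with
$\|x_i-x_j\|\le\frac1{k+1}$ for all $i,j\in[n,f(n)]$. Then
$N\ge2^{\ell-1}-1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $H$ be the Euclidean space with an orthonormal basis $(e_I)$ indexed by
the binary words of length at most $\ell$. Words of length $\ell$ are called
leaves, and the others are called inner. Put
\[
  c=\frac1{48\ell^2},\qquad
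  X=\{(\xi,z)\in\R\times H\mid\|z\|\le c\xi\},\qquad u=(1,0).
\]
Let $\omega$ assign a number $\omega_I\in[0,1]$ to each inner word. Define a
linear map $S_\omega$ by $S_\omega e_I=(1-\omega_I)e_{I0}+\omega_Ie_{I1}$ for
inner $I$, and $S_\omega e_I=0$ for leaves. Then $\|S_\omega\|\le1$. With sums
over inner words, put
\begin{gather*}
  P_I(z)=z_I^2+z_{I0}^2+z_{I1}^2,\qquad
  Q_\omega(z)=6\ell^2\sum_I\omega_IP_I(z),\\
  A_\omega(\xi,z)=\Big(\xi+\frac{Q_\omega(z)}\xi,\
    (\ell+2)z-\ell S_\omega z-\frac c2\,\xi e_\emptyset\Big),
  \qquad A_\omega0=0 .
\end{gather*}
As $\sum_IP_I(z)\le2\|z\|^2$, on $X$ we have $Q_\omega(z)\le c\xi^2/4$ and
$\|\nabla Q_\omega(z)\|\le\xi/2$.

\emph{The mappings.} Let $0<\gamma\le1/(\ell+2)$, and write
$(\xi',z')=(\xi,z)-\gamma A_\omega(\xi,z)$. Then
\[
  \xi'\ge(1-\tfrac32\gamma)\xi,\qquad
  \|z'\|\le(1-2\gamma)c\xi+\tfrac12\gamma c\xi=(1-\tfrac32\gamma)c\xi .
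\]
So $\mathrm{Id}-\gamma A_\omega$ maps $X$ into $X$. It is the sum of a linear
map of norm at most $1-\gamma$ and of $\gamma$ times the map
$(\xi,z)\mapsto(-Q_\omega(z)/\xi,\frac c2\xi e_\emptyset)$. The latter has
Lipschitz constant at most $\frac12+\frac c4+\frac c2\le1$ on $X$. Hence
$\mathrm{Id}-\gamma A_\omega$ is nonexpansive.

\emph{Condition \eqref{eq:R}.} Let $\delta_I=\omega'_I-\omega_I\in[0,\rho]$
for all inner $I$, and let $x=(\xi,z)\in X\setminus\{0\}$. Put
$Z=\sum_I\delta_IP_I(z)\le2\rho c^2\xi^2$. Then
\[
  \Delta:=A_{\omega'}x-A_\omega x
  =\Big(\frac{6\ell^2Z}\xi,\ \ell\sum_I\delta_Iz_I(e_{I0}-e_{I1})\Big),
\]
so $\|\Delta\|^2\le(72\ell^4c^2+2\ell^2)\rho Z\le3\ell^2\rho Z$. On the other
hand,
\begin{align*}
 \langle\Delta,A_\omega x\rangle
 &\ge6\ell^2Z+\ell\sum_I\delta_Iz_I
   \big((\ell+2)(z_{I0}-z_{I1})-\ell(1-2\omega_I)z_I\big)\\
 &\ge\big(6\ell^2-\ell(\ell+2)-\ell^2\big)Z\ge3\ell^2Z .
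\end{align*}
Thus $\|\Delta\|^2\le\rho\langle\Delta,A_\omega x\rangle$. If
$0<\gamma'\le\gamma$ and $\rho=\ln(\gamma/\gamma')\le(\gamma-\gamma')/\gamma'$,
expanding the square gives
\begin{equation}\label{eq:Rtree}
  \|\gamma A_\omega x-\gamma'A_{\omega'}x\|^2
  =\|(\gamma-\gamma')A_\omega x-\gamma'\Delta\|^2
  \le(\gamma-\gamma')^2\|A_\omega x\|^2 .
\end{equation}
Put $\bar\gamma_n=\min\{\gamma_n,1/(\ell+2)\}$, and consider any sequence
$(\omega(n))$ with
\begin{equation}\label{eq:speed}
  0\le\omega_I(n+1)-\omega_I(n)\le\ln(\bar\gamma_n/\bar\gamma_{n+1})
  \qquad\text{for all }I,n.
\end{equation}
By \eqref{eq:Rtree}, the family $T_n=\mathrm{Id}-\bar\gamma_nA_{\omega(n)}$
satisfies \eqref{eq:Rhalf} with respect to $(\bar\gamma_n)$. It also does so
with respect to $(\gamma_n)$, because
$\bar\gamma_n/\bar\gamma_m\ge\gamma_n/\gamma_m$ for $n\ge m$. Hence it is
admissible.

\emph{The resolvents.} Identify the leaves with $0,\dots,2^\ell-1$ through
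binary expansions. Let $\omega^j_I=1$ if $j$ is at least the leaf
$I10\cdots0$, and $\omega^j_I=0$ otherwise. Then $\omega^j$ is nondecreasing
in $j$, and $S_{\omega^j}^\ell e_\emptyset=e_j$.

If $\omega(n)=\omega^j$ and $\bar\gamma_n=\gamma_n$, then $R_{n,1}u$ is the
solution $y^j=(\xi,z)$ of $y+A_{\omega^j}y=u$. It satisfies
$\xi(2+Q_{\omega^j}(z)/\xi^2)=1$, so $\xi\ge2/5$, and
\[
  z=\frac{c\xi}{2(\ell+3)}\sum_{r=0}^\ell
    \Big(\frac\ell{\ell+3}\Big)^rS_{\omega^j}^re_\emptyset .
\]
The coordinate of $z$ at the leaf $j$ is therefore at least
$e^{-3}/(600\ell^3)>3/(k+1)$, and its other leaf coordinates vanish. So the
points $y^j$ have mutual distances greater than $3/(k+1)$.

Since $\sum_n\ln(\bar\gamma_n/\bar\gamma_{n+1})=\infty$, \eqref{eq:speed}
allows $\omega(n)$ to visit $\omega^0,\dots,\omega^{2^\ell-1}$ in turn, and to
stay at each for as long as we wish. This proves (i).

If $\omega(n)$ stayed at $\omega^j$ forever, $(x_n)$ would converge to $y^j$
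by Theorem~\ref{thm:tm}. Also, $x_n$ depends only on $T_0,\dots,T_{n-1}$. By
waiting long enough at each stage, we obtain indices
$n_0\le m_0<\dots<m_{2^\ell-1}$ with $m_{j+1}\ge\zeta(m_j)$ and
$\|x_{m_j}-y^j\|\le1/(k+1)$.

For $n\le m_{2^\ell-2}$, put $f(n)=m_{j+1}$, where $j$ is least with
$n\le m_j$. For larger $n$, put $f(n)=m_{2^\ell-1}$. No $n\le m_{2^\ell-2}$
has the property required in (ii), since $[n,f(n)]$ contains $m_j$ and
$m_{j+1}$. But $g$ is nondecreasing and $g(m_j)\le m_{j+2}$ for
$j\le2^\ell-3$. If $N\le2^{\ell-1}-2$, this gives
$\zeta(g^{(N)}(n_0))\le m_{2N+1}\le m_{2^\ell-2}$, a contradiction.
\end{proof}

We end with three examples concerning the hypotheses. The last one is in the
spirit of Suzuki's counterexample for the Halpern iteration \cite{Suz09}.

\begin{example}\label{ex:sharp}
Let $t=1$, $\lambda_n=1$ and $\beta_n=1-\gamma_n$. In (i) and (ii), take
$\gamma_n=1/(n+3)$, so that $(H1_q)$--$(H4_q)$ hold, and put
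$b_n=\sin\ln\ln(n+3)$. The sequence $(b_n)$ diverges, and
$\max_{N\le n\le2N}|b_n-b_N|\to0$. The derivative of
$\gamma\sin\ln\ln(1/\gamma)$ is at most $2$ in absolute value on $(0,1/3]$, so
$|\gamma_nb_n-\gamma_mb_m|\le2|\gamma_n-\gamma_m|$.
\begin{enumerate}
\item \emph{The constant in \eqref{eq:R} cannot be increased.} Let $X=\R$,
$u=1$, $0<\varepsilon<1/2$ and $T_nx=(1-\gamma_n(1+\varepsilon b_n))x$. Then
\eqref{eq:R} holds with the additional factor
$(1+2\varepsilon)/(1-\varepsilon)$. However,
$R_{n,1}u=1/(2+\varepsilon b_n)$ diverges. Furthermore,
\[
  x_{n+1}-x_n=\gamma_n\big(1-(2+\varepsilon b_n)x_n\big)+O(\gamma_n^2).
\]
If $x_n\to x$, summing over $[N,2N]$ would give $(2+\varepsilon b_N)x\to1$,
which is impossible.

\item \emph{The results fail in $W$-hyperbolic spaces.} Equip
$X=\{(\xi,z)\in\R^2\mid|z|\le\xi/4\}$ with the maximum norm, and let
$u=(1,0)$ and
\[
  T_n(\xi,z)=\big((1-\gamma_n)\xi,\ (1-2\gamma_n)z+\gamma_nb_n\xi/4\big).
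\]
These are nonexpansive self-mappings of $X$. For $x=(\xi,z)$, we have
$\|T_nx-T_mx\|=|\gamma_n-\gamma_m|\xi$ and $\|x-T_nx\|=\gamma_n\xi$, so
\eqref{eq:R} holds. Yet $R_{n,1}u=(1/2,b_n/24)$ diverges. The iterates
$x_n=(\xi_n,z_n)$ satisfy $\xi_n\to1/2$ and
$z_{n+1}-z_n=\gamma_n(b_n\xi_n/4-3z_n)+O(\gamma_n^2)$, so they diverge as in
(i).

\item \emph{Condition $(H4_q)$ cannot be dropped from the convergence
statement.} On $\R$, the family $T_nx=-x$ satisfies \eqref{eq:R} with respect
to any step sizes. Take $u=1$, $\gamma_{2j}=2a_j$ and $\gamma_{2j+1}=a_j$,
where $a_j=1/(j+3)$. Then $(H1_q)$--$(H3_q)$ hold, and
\[
  x_{2j+2}=(1-3a_j+2a_j^2)x_{2j}+a_j-2a_j^2 .
\]
Hence $x_{2j}\to1/3$ and $x_{2j+1}\to-1/3$.
\end{enumerate}
\end{example}

\end{document}
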